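# Lookahead Amplifies Critic Error: Exact Approximation Floors for Average Reward Constrained MDPs with Neural Critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for neural actor–critic methods in average-reward constrained MDPs end in a floor proportional to $\sqrt{\epsilon_{\rm app}}$, where $\epsilon_{\rm app}$ is the squared error of the best critic in the class. The usual remedy lets the actor observe more rewards before it consults the critic. We show that this can raise the floor. We determine the worst-case coefficient of $\sqrt{\epsilon_{\rm app}}$ exactly, for every multi-step TD critic and every actor that combines TD errors linearly. With a TD(0) critic, an actor using $\ell$ rewards has coefficient $\sqrt\ell+\sqrt{\ell+1}$. For generalized advantage estimation on chains with mixing time $\tau$, the coefficient rises to order $\sqrt\tau$ and returns to order one only at horizon $\tau^{3/2}$. Projection onto a ball of radius $R$ caps the bias at the sharp order $\sqrt R\,\epsilon_{\rm app}^{1/4}$. Each critic has a unique best actor, which we identify. The floors are attained: with the same critic, lookahead can turn convergence to the best policy into convergence to the worst.

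## 1 Introduction

Primal–dual actor–critic methods solve a constrained Markov decision process (CMDP) by training critics with temporal-difference (TD) learning and passing their output to a policy update. Satheesh, Barman, Mondal and Aggarwal (2026) studied the average-reward case, with neural critics projected onto a ball around their initialization. They state a rate of $\tilde{\mathcal O}(T^{-1/4})$ in the number of samples $T$. Naskar and Aggarwal (2026) obtained $\tilde{\mathcal O}(T^{-1/2})$.

Both bounds contain a multiple of $\sqrt{\epsilon_{\rm app}}$ that does not decrease with $T$. In the first paper its coefficient is proportional to the mixing time. A natural attempt to lower it keeps the critic and gives the actor a multi-step return or generalized advantage estimation (GAE). However, TD does not converge to the best approximation in its class, and the actor may be sensitive to the difference. This raises the following question.

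> *Given the way its critic was trained, how much of the approximation error reaches the actor, and does looking further ahead reduce it?*

**Table 1.** Worst-case coefficient of $\sqrt{\epsilon_{\rm app}}$ in the advantage bias. Here $N_c=\frac{1+\lambda}{1-\lambda}$, $N_a=\frac{1+\mu}{1-\mu}$ and $U=\min\{N_a,\tau\}$.

| Critic | Actor signal | Earlier statement | This work |
|---|---|---|---|
| TD(0) | Current TD error (Satheesh et al.) | $\mathcal O(\tau)$ | $\infty$ |
| TD(0) | One reward (Naskar and Aggarwal) | Hidden in $\tilde{\mathcal O}$ | $1+\sqrt2$ |
| TD(0) | $\ell$ rewards | – | $\sqrt\ell+\sqrt{\ell+1}$ |
| TD($\lambda$) | GAE($\mu$) | – | $\max\{N_a^{-1/2},\,N_a^{1/2}/N_c\}$ |
| TD($\lambda$), mixing time $\le\tau$ | GAE($\mu$) | – | $\Theta\big(\frac{\sqrt U}{N_a}(1+\frac U{N_c})\big)$ |

### 1.1 Challenges and Contributions

There are two obstacles. First, the average-reward Bellman operator has no contraction factor that is uniform over chains. Bounding the critic's value error and passing it to the actor therefore gives chain-dependent constants, and it ignores the direction of that error. Second, an exact constant requires optimizing over all chains, rewards and critic classes together.

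We show that one family of MDPs, whose state records the last few actions, is extremal for every critic and actor (Theorem 1). The problem then concerns quadratic forms on sequences. Solving it gives closed forms (Theorem 2) and the best actor for each critic (Theorem 3). The same tools give the sharp effects of the mixing time and the projection radius (Theorems 4 and 5). Finally, the constant bounds the optimality gap and constraint violation, and it cannot be lowered (Theorems 6 and 7).

## 2 Related works

**Approximation Error of TD Learning:** Tsitsiklis and Van Roy (1999) bound the value error of average-reward TD($\lambda$) by a chain-dependent multiple of the best error. Mou, Pananjady and Wainwright (2023) find optimal instance-dependent factors for projected linear equations, and Bertsekas (2011) treats convex classes through variational inequalities. Closest to our viewpoint is Ollivier (2018). He shows that the Dirichlet norm of the critic's error controls the one-step gradient bias, and that TD minimizes this norm on reversible chains. We allow irreversible chains and arbitrary pairs of horizons.

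**Traces in the Actor and the Critic:** Actor traces go back to Kimura and Kobayashi (1998) and GAE (Schulman et al., 2016). Konda and Tsitsiklis (2003) control the gradient bias by taking the critic's $\lambda$ close to one. Yuan et al. (2025) find empirically that a critic trace longer than the actor's is useful. Gözel (2026) computes the expected update with a common trace parameter in a particular partially observed model. These works do not give the worst-case bias of a critic–actor pair.

## 3 Formulation

Consider a CMDP with reward $r\in[0,1]$, constraint signal $c\in[-1,1]$ and policies $\pi_\theta$. Write $z_t=(s_t,a_t)$.

**Assumption 1 (Ergodicity).** Each evaluated policy has a stationary state–action law $\nu$ and a finite mixing time. The mixing time is the first $t\ge1$ at which the state law is within $1/4$ of stationarity in total variation, from every initial state.

For $g\in\{r,c\}$, let $J_g=\mathbb E_\nu g$. Let $\nu^*$ maximize $\mathbb E r$ over invariant state–action laws with $\mathbb E c\ge0$. Denote its policy by $\pi^*$ and its value by $J_r^*$.

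**Assumption 2 (Slater Condition).** Some policy has $J_c\ge\delta_s>0$.

Fix a policy and a signal $g$, and let $(z_t)_{t\in\mathbb Z}$ be stationary. Norms and inner products of functions are those of $L^2(\nu)$. Define
$$Pv(z)=\mathbb E[v(z_1)\mid z_0=z],\qquad Cv(s,a)=v(s,a)-\mathbb E_{a'\sim\pi(\cdot|s)}v(s,a').$$
The action value solves $Q=g-J_g+PQ$, and the advantage is $A=CQ$. A critic $f$ has TD errors
$$\delta_t=g(z_t)-J_g+f(z_{t+1})-f(z_t).$$
For a summable sequence $b$ and a contraction or number $X$, write $b(X)=\sum_jb_jX^j$.

The neural critic is a width-$m$ network $Q(\cdot;\zeta)$ with $\zeta\in\mathcal S_R=\{\|\zeta-\zeta_0\|\le R\}$. Its linearization is $\hat Q(\cdot;\zeta)=Q(\cdot;\zeta_0)+\langle\psi,\zeta-\zeta_0\rangle$, where $\psi=\nabla_\zeta Q(\cdot;\zeta_0)$. These linearizations form the convex class $\mathcal F_{R,m}$.

## 4 Algorithm

We study the primal–dual iteration
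$$\theta_{k+1}=\theta_k+\alpha\hat\omega_k,\qquad y_{k+1}=\Pi_{[0,\Lambda]}(y_k-\beta\hat\eta_k),\qquad y_0=0,\quad\Lambda=2/\delta_s. \tag{1}$$
Here $\hat\eta_k$ estimates $J_c(\theta_k)$, and $\hat\omega_k$ estimates a direction $\omega_k$ determined by the following two choices.

### 4.1 Neural Critic Estimation

A *horizon law* is a probability vector $p=(p_n)_{n\ge1}$ with finite second moment. Put $w_j=\sum_{n>j}p_n$, so that its mean is $\bar n=\sum_{j\ge0}w_j$. The critic moves along $\psi(z_t)\sum_jw_j\delta_{t+j}$ and is projected onto $\mathcal S_R$. Thus $p_n=1$ gives $n$-step TD, and $w_j=\lambda^j$ gives TD($\lambda$).

For a convex class $\mathcal F$ of bounded functions, call $f\in\mathcal F$ a *fixed point* if
$$\mathbb E\Big[(f'-f)(z_0)\sum_{j\ge0}w_j\delta_j\Big]\le0\quad\text{for all }f'\in\mathcal F. \tag{2}$$
The approximation error of the class is $\epsilon=\inf_{f'\in\mathcal F}\operatorname{Var}_\nu(f'-Q)$.

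This definition covers the nonlinear network. Its mean projected update has a stationary point $\zeta$ by Brouwer's theorem. Stationarity is exactly (2) for $f=Q(\cdot;\zeta)$ and the translated class
$$\mathcal F=\mathcal F_{R,m}+Q(\cdot;\zeta)-\hat Q(\cdot;\zeta). \tag{3}$$

### 4.2 Natural Policy Gradient Estimation

A *filter* is an absolutely summable real sequence $h=(h_j)_{j\ge0}$. The actor multiplies the score of $a_t$ by
$$\hat A_t=\sum_{j\ge0}h_j\,\delta_{t-1+j}.$$
The sum starts at $\delta_{t-1}$ because that is the first TD error that depends on $a_t$. Scores have conditional mean zero, so the mean update depends only on $\bar A=C\,\mathbb E[\hat A_0\mid z_0=\cdot\,]$. Using fixed-point critics for $\pi_{\theta_k}$ and its Fisher matrix $F_k$, set
$$\omega_k=F_k^\dagger\,\mathbb E_\nu\big[(\bar A_r+y_k\bar A_c)\nabla\log\pi_{\theta_k}\big].$$
Replacing $\bar A$ by $A$ gives the true natural gradient $\omega_k^*$.

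**Definition (Amplification).** $\Gamma(p,h)$ is the least constant such that
$$\|\bar A-A\|\le\Gamma(p,h)\sqrt\epsilon$$
for every MDP, policy satisfying Assumption 1, signal, convex class and fixed point. The constant $\Gamma_\tau(p,h)$ is defined likewise for policies with mixing time at most $\tau\in\mathbb N$.

### 4.3 Key Algorithmic and Technical Novelties

**One Family of Actors.** Up to baselines, which do not affect $\bar A$, the filter $h_j=\mathbf 1\{j\le\ell\}$ adds $\ell$ rewards to $f(z_{t+\ell})$. We call this the *$\ell$-step actor*. The case $\ell=0$ uses the critic alone, and $\ell=1$ is the estimator of Naskar and Aggarwal. The filter $h_j=\mu^j$ is GAE($\mu$).

**The Current TD Error.** Satheesh et al. use $\delta_t$ alone, which is $h=(0,1,0,\dots)$. Their NPG analysis identifies its conditional mean at $f=Q$ with $A$. By the Bellman equation that mean is zero. Lemma 1 gives $\|\bar A\|\le2\sqrt\epsilon$ for their estimator, so its signal vanishes as the critic class improves.

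**State-Value Critics.** The same $\Gamma$ applies to state-value critics with $\hat A_t=\sum_jh_j\delta_{t+j}$, the customary form of GAE (Appendix B).

## 5 Assumptions

The assumptions in this section are used only in Theorem 6. Write $\operatorname{avg}X_k=\frac1K\sum_{k<K}\mathbb EX_k$, and let $\mathbb E_k$ condition on the history before the estimates of iteration $k$ are drawn.

### 5.1 Policy Parameterization Assumptions

**Assumption 3 (Score and Transfer).** The score is bounded by $G_1$ and is $G_2$-Lipschitz in $\theta$. With $v_k=\mathbb E_{\nu^*}\nabla\log\pi_{\theta_k}$ and the advantages of $\pi_{\theta_k}$,
$$\operatorname{avg}\mathbb E_{\nu^*}\big(\omega_k^*\cdot\nabla\log\pi_{\theta_k}-A_r-y_kA_c\big)^2\le\epsilon_{\rm bias},\qquad\operatorname{avg}\,(1+y_k)\sqrt{v_k^\top F_k^\dagger v_k}\le\kappa.$$

The common condition $F_k\succeq\mu_FI$ allows $\kappa=(1+\Lambda)G_1/\sqrt{\mu_F}$.

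### 5.2 Neural Network Assumptions

**Assumption 4 (Approximation and Sampling).** Both critics have $\epsilon\le\bar\epsilon$ at every iterate. The biases $\operatorname{avg}\|\mathbb E_k\hat\omega_k-\omega_k\|$ and $\operatorname{avg}|\mathbb E_k\hat\eta_k-J_c(\theta_k)|$ are at most $\epsilon_s$. The moments $\operatorname{avg}\|\hat\omega_k\|^2$ and $\operatorname{avg}\hat\eta_k^2$ are at most $V$.

Let $\epsilon_{\rm app}$ bound the squared distance from $Q$ to $\mathcal F_{R,m}$. By (3), one may take $\sqrt{\bar\epsilon}=\sqrt{\epsilon_{\rm app}}+\sup_{z,\zeta}|Q(z;\zeta)-\hat Q(z;\zeta)|$. The last term is $\tilde{\mathcal O}(m^{-1/2})$ under the tangent-kernel bounds used by Satheesh et al.

## 6 Theoretical Analysis

We first reduce $\Gamma$ to a problem on sequences, then solve that problem, and then return to the CMDP.

### 6.1 Neural Critic Analysis

Put $q_j=h_j-h_{j+1}$.

**Lemma 1 (Fixed-Point Identities).** *Let $f$ be a fixed point, $e=f-Q-\mathbb E_\nu(f-Q)$ and $d=(I-p(P))e$. Then*
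$$\bar A=h_0A+Cq(P)e,\qquad\langle d,e\rangle\le\sqrt\epsilon\,\|d\|,\qquad\|d\|\le2\sqrt\epsilon.$$

Let $S$ be the backward shift on $\ell^2(\{0,1,\dots\})$, so $(Sx)_j=x_{j+1}$. Define
$$M=I-p(S),\qquad\mathcal E_\gamma(x)=\|x\|^2-\|x-\gamma Mx\|^2=2\gamma\langle Mx,x\rangle-\gamma^2\|Mx\|^2.$$

**Theorem 1 (Exact Amplification).** *If $h_0\ne1$, then $\Gamma(p,h)=\infty$. If $h_0=1$, then*
$$\Gamma(p,h)=\sup_x\frac{|\langle q,x\rangle|\,\|Mx\|}{\langle Mx,x\rangle}, \tag{4}$$
*where $x$ ranges over nonzero finitely supported sequences. When finite, $\Gamma(p,h)$ is also the least $G$ for which some $\gamma>0$ satisfies*
$$\langle q,x\rangle^2\le G^2\mathcal E_\gamma(x)\quad\text{for all }x\in\ell^2. \tag{5}$$
*Finite MDPs with two actions and one linear critic feature approach the supremum.*

*Proof (Sketch).* Every chain embeds in copies of $S$, so (5) gives an upper bound. An MDP that stores past actions realizes each ratio in (4). Convex separation shows that the two bounds agree. See Appendix B.

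### 6.2 NPG Estimation Error

From here on $h_0=1$ and $\lambda,\mu\in[0,1)$. The effective horizons are $N_c=\frac{1+\lambda}{1-\lambda}$ and $N_a=\frac{1+\mu}{1-\mu}$. Full proofs for this subsection are in Appendix C.

**Theorem 2 (Closed Forms).**

*(a) For a TD($\lambda$) critic and any filter,*
$$\Gamma=\frac{\Delta+\sqrt{\Delta^2+1-\lambda^2}}{1+\lambda},\qquad\Delta^2=\sum_{j\ge0}(h_{j+1}-\lambda h_j)^2.$$

*(b) For a TD($\lambda$) critic and GAE($\mu$), $\Gamma=\max\{1/\sqrt{N_a},\ \sqrt{N_a}/N_c\}$.*

*(c) For an $n$-step critic and the $\ell$-step actor, $\Gamma=\sqrt i+\sqrt{i+1}$, where $i=\lfloor\ell/n\rfloor$.*

*Proof (Sketch).* In the variable $Mx$, (4) becomes a two-dimensional eigenvalue problem.

By (b), lengthening the actor's trace helps until it equals the critic's, and hurts afterwards. Conversely, once the critic's trace is as long as the actor's, lengthening it leaves the worst case unchanged.

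**Theorem 3 (The Best Actor for a Given Critic).** *Let $\gamma_*=\max\{\gamma:\|I-\gamma M\|\le1\}$. For every horizon law, $\Gamma(p,\cdot)$ has the unique minimizer*
$$h_j^*=\frac1{\bar n}\sum_{i\ge j}w_i,\qquad\text{and}\qquad\Gamma(p,h^*)=\frac1{\sqrt{\gamma_*\bar n}}.$$

*Proof (Sketch).* Test (5) on geometric sequences with ratio tending to one, and apply Cauchy–Schwarz to $\mathcal E_\gamma$.

This actor bootstraps after $j$ rewards with weight $w_j/\bar n$, the residual lifetime law of a renewal process with gaps drawn from $p$. For TD($\lambda$) it is GAE($\lambda$). For $n$-step TD it is the triangular filter $(1-j/n)_+$.

**Theorem 4 (Dependence on the Mixing Time).** *For a TD($\lambda$) critic and GAE($\mu$), up to absolute constant factors,*
$$\Gamma_\tau\asymp\frac{\sqrt U}{N_a}\Big(1+\frac U{N_c}\Big),\qquad U=\min\{N_a,\tau\}.$$

*Proof (Sketch).* Expand the bias in the functions $P^jd$ and sum over blocks of length $\mathcal O(\tau)$. Two test sequences give the lower bound.

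For TD(0), the coefficient grows like $\sqrt{N_a}$ up to $N_a=\tau$ and then decays like $\tau^{3/2}/N_a$. Setting the GAE horizon equal to the mixing time is thus the worst choice, up to constants.

**Theorem 5 (Dependence on the Projection Radius).** *Let $\mathcal F=\{f_0+\langle\psi,\zeta\rangle:\|\zeta\|\le R\}$ with $\sup_z\|\psi(z)\|\le1$. With a TD(0) critic and any GAE actor,*
$$\|\bar A-A\|^2\le\epsilon+2R\sqrt\epsilon.$$
*Conversely, for each $0<\bar\epsilon\le R^2$, some finite instance with one feature and some $\mu$ have $\epsilon\le\bar\epsilon$ and $\|\bar A-A\|^2\ge R\sqrt{\bar\epsilon}/4608$.*

*Proof (Sketch).* Multiply Theorem 2(b) by a bound that uses the diameter of the ball. For the converse, use the sine of a triangularly weighted sum of past actions.

### 6.3 Global Convergence

**Theorem 6 (Global Convergence).** *Under Assumptions 1–4, run (1) with $\alpha=\beta=K^{-1/2}$. Let $D_k=\mathbb E_{\nu^*}\log(\pi^*/\pi_{\theta_k})$ and*
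$$\mathcal B=\sqrt{\epsilon_{\rm bias}}+\kappa\,\Gamma(p,h)\sqrt{\bar\epsilon}+(G_1+\Lambda)\epsilon_s+\frac{2D_0+\Lambda^2+(G_2+1)V}{2\sqrt K}.$$
*Then $\operatorname{avg}(J_r^*-J_r(\theta_k))\le\mathcal B$ and $\operatorname{avg}(-J_c(\theta_k))\le\delta_s\mathcal B$. If all iterates have mixing time at most $\tau$, then $\Gamma_\tau$ may replace $\Gamma$.*

**Theorem 7 (The Floor Is Attained).** *Let $0<G<\Gamma(p,h)$ and $0<\bar\epsilon\le1/(4G^2)$. There are a finite CMDP, a softmax policy class with $\epsilon_{\rm bias}=0$, and a one-parameter critic class with $\epsilon\le\bar\epsilon$ for all $\theta$, with the following properties. In (a) and (b), the initialization and positive step sizes are arbitrary, and $\hat\omega_k$ is conditionally unbiased with uniformly bounded second moment.*

*(a) With filter $h$, the iterates converge almost surely to the worst policy. Its optimality gap is $2G\sqrt{\bar\epsilon}$ and its constraint violation is $G\sqrt{\bar\epsilon}$.*

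*(b) With any filter $h'$ satisfying $\Gamma(p,h')<G$, they converge almost surely to the optimal feasible policy.*

*(c) For a second such critic class, the exact iteration with filter $h$ and $\theta_0=0$ has $\kappa=1$ and gap $G\sqrt{\bar\epsilon}$ forever. Hence no smaller constant can replace $\Gamma$ in Theorem 6.*

*Proof (Sketch).* Theorem 6 inserts the definition of $\Gamma$ into the standard primal–dual argument. In Theorem 7, a nearly extremal critic error reverses or cancels the natural gradient at every $\theta$. See Appendix D.

For example, take TD(0), $\ell\ge1$, $G=2\sqrt\ell$ and $\bar\epsilon=1/(16\ell)$. The actor that uses the critic alone converges to average reward $1$. The $\ell$-step actor, using the same critic, converges to average reward $0$.

## 7 Conclusion

The approximation floor is determined by the critic's horizon and the actor's filter together. We computed its worst-case coefficient for every such pair. For geometric traces, extending the actor's horizon beyond the critic's increases it. Finite mixing time and the projection ball limit this increase, to the extent given by Theorems 4 and 5. To lower the worst-case floor without knowing the mixing time, one should lengthen the critic's trace and use the actor of Theorem 3.

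## Appendix A. Preliminary Results

**Lemma 2 (Mixing).** *If the mixing time is at most $\tau$ and $L=4\tau+1$, then $\|P^Lv\|\le\frac12\|v\|$ for mean-zero $v$.*

*Proof.* By submultiplicativity of total variation distances, the law of $z_L$ given $z_0$ is within $2^{-4}$ of $\nu$. So $P^L-\mathbb E_\nu$ has norm at most $1/8$ on $L^\infty$. Its norm on $L^1$ is at most $2$. Interpolation gives $1/2$ on $L^2$. ∎

The next lemma applies the classical shift model of a contraction (Sz.-Nagy and Foias, 1970).

**Lemma 3 (Shift Model).** *For each mean-zero $v$ there are countably many $x^i\in\ell^2$ such that, for every $b\in\ell^1$,*
$$\|b(P)v\|^2=\sum_i\|b(S)x^i\|^2,\qquad\|Cb(P)v\|^2\le\sum_i\langle b,x^i\rangle^2.$$
*In particular, $\|Cb(P)v\|\le\|b\|_2\|v\|$.*

*Proof.* Let $W=(I-P^*P)^{1/2}$. Since $C$ is an orthogonal projection and $PC=0$,
$$\|Cu\|^2=\|u\|^2-\|(I-C)u\|^2\le\|u\|^2-\|Pu\|^2=\|Wu\|^2. \tag{6}$$
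For mean-zero $u$, telescoping and Lemma 2 give $\sum_j\|WP^ju\|^2=\|u\|^2$.

Take an orthonormal basis $(\varphi_i)$ of the closed span of the vectors $WP^jv$, and set $x_j^i=\langle WP^jv,\varphi_i\rangle$. For $u=b(P)v$, the coordinates of $WP^ju$ are $(b(S)x^i)_j$. Summing their squares over $i,j$ proves the identity. Taking $j=0$ and using (6) proves the inequality. The last claim follows from Cauchy–Schwarz and $\sum_i\|x^i\|^2=\|v\|^2$. ∎

We also use the following theorem of Polyak (1998, Theorem 2.1). *If three real quadratic forms on $\mathbb R^n$, $n\ge3$, have a positive definite linear combination, then their joint range is a convex cone in $\mathbb R^3$.*

## Appendix B. Neural Critic Analysis

**Proof of Lemma 1.** For $j\ge0$, the Bellman equation gives $\mathbb E[\delta_j\mid z_0]=-P^j(I-P)e$. Given $s_0$, the action $a_0$ is independent of $z_{-1}$, so $C\,\mathbb E[\delta_{-1}\mid z_0]=Cf=A+Ce$. Therefore
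$$\bar A=h_0A+C\Big(h_0e-\sum_{j\ge1}h_jP^{j-1}(I-P)e\Big)=h_0A+Cq(P)e.$$

Since $w(P)(I-P)=I-p(P)$, condition (2) reads $\langle d,f-f'\rangle\le0$. As $d$ has mean zero,
$$\langle d,e\rangle\le\langle d,f'-Q\rangle\le\|d\|\operatorname{Var}_\nu(f'-Q)^{1/2}.$$
Taking the infimum over $f'$ gives the second claim. Finally, $\|e-d\|=\|p(P)e\|\le\|e\|$ implies $\|d\|^2\le2\langle d,e\rangle\le2\sqrt\epsilon\|d\|$. ∎

**Lemma 4 (Realization).** *Let $e$ be bounded with mean zero, and suppose $d=(I-p(P))e\ne0$. Put $e^*=\langle d,e\rangle d/\|d\|^2$. Let $\mathcal F$ be the segment or the line through $Q+e$ and $Q+e^*$. Then $Q+e$ is a fixed point and $\sqrt\epsilon=\langle d,e\rangle/\|d\|$.*

*Proof.* We have $e-e^*\perp d$, so (2) holds with equality. Also $e-e^*\perp e^*$, so $Q+e^*$ is the best approximation. ∎

The lemma applies to any signal. Choosing $g=\frac12-(I-P)e^*$ gives $Q=-e^*$, and the line is then the span of one feature. Scaling $e$ down places $g$ in $[0,1]$ without changing the ratio of bias to $\sqrt\epsilon$.

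**The register MDP.** The actions are $\pm1$ and the state is $s_t=(a_{t-1},\dots,a_{t-N})$. For $x$ supported on $\{0,\dots,N\}$, put $[x](z_t)=\sum_jx_ja_{t-j}$. If actions are drawn independently with mean $\bar a\in(-1,1)$, the mixing time is at most $N$, and
$$P[x]=[Sx]+\text{const},\qquad C[x]=x_0(a_t-\bar a),\qquad\operatorname{Cov}([x],[x'])=(1-\bar a^2)\langle x,x'\rangle. \tag{7}$$
For nonzero finitely supported $x$, we have $\langle x-S^nx,x\rangle\ge\frac12\|x-S^nx\|^2>0$ for every $n\ge1$. Hence $\langle Mx,x\rangle>0$.

**Proof of Theorem 1.** If $h_0\ne1$, take $\mathcal F=\{Q\}$ with $A\ne0$. Then $\epsilon=0$ and $\bar A=h_0A\ne A$. Now let $h_0=1$, and let $G_0>0$ be the supremum in (4).

*Lower bound.* Apply Lemma 4 to $e=[x]$ in the register with $\bar a=0$. By (7), the bias is $|\langle q,x\rangle|$ and $\sqrt\epsilon=\langle Mx,x\rangle/\|Mx\|$. Thus $\Gamma\ge G_0$.

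*Upper bound.* Suppose (5) holds. For any instance, Lemmas 3 and 1 give
$$\|\bar A-A\|^2\le G^2\sum_i\mathcal E_\gamma(x^i)=G^2\big(\|e\|^2-\|e-\gamma d\|^2\big)\le G^2\big(2\gamma\sqrt\epsilon\|d\|-\gamma^2\|d\|^2\big)\le G^2\epsilon.$$
So $\Gamma\le G$. It remains to prove (5) with $G=G_0$ when $G_0<\infty$.

*Separation.* Let $\mathcal Y$ be the set of pairs $(\langle Mx,x\rangle,\|Mx\|^2)$ with $x$ finitely supported and $\langle q,x\rangle^2=1$. The form $\|Mx\|^2$ is positive definite on each $\mathbb R^{N+1}$. By Polyak's theorem, $\mathcal Y$ is an increasing union of slices of convex cones, so it is convex.

By the definition of $G_0$, the set $\mathcal Y$ misses the open convex set $\{(u,v):v>G_0^2u^2\}$. A separating line cannot be vertical. After raising it until it touches the parabola, we obtain a slope $s$ with
$$v\le su-\frac{s^2}{4G_0^2}\quad\text{on }\mathcal Y.$$
Both coordinates are positive on $\mathcal Y$, so $s>0$. For $\gamma=2/s$, the inequality becomes $2\gamma u-\gamma^2v\ge G_0^{-2}$. By homogeneity, (5) holds for finitely supported $x$ with $\langle q,x\rangle\ne0$. These sequences are dense in $\ell^2$. ∎

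*Ergodicity of all policies.* Resetting the register to uniform bits with probability $\iota>0$ at each step makes every policy ergodic, as Satheesh et al. require. For $\bar a=0$, this replaces $S$ by $(1-\iota)S$ in (7). Letting $\iota\to0$ shows that $\Gamma$ is unchanged.

*State-value critics.* Let $P_{\mathcal S}$ be the transition operator on states, and put $Tv(s,a)=\mathbb E[v(s_1)\mid s_0=s,a_0=a]$. With $e$ now the centered state-value error, the proof of Lemma 1 gives $\bar A=h_0A+CTq(P_{\mathcal S})e$. Inequality (6) is replaced by
$$\|CTu\|^2=\|Tu\|^2-\|P_{\mathcal S}u\|^2\le\|u\|^2-\|P_{\mathcal S}u\|^2.$$
For the lower bound, store one more action and use $\sum_jx_ja_{t-1-j}$. The proof of Theorem 1 is otherwise unchanged.

## Appendix C. NPG Analysis

**Proof of Theorem 2.** (a) Here $M=(I-S)(I-\lambda S)^{-1}$. Put $v=(I-\lambda S)^{-1}x$ and $u=Mx=(I-S)v$. Both substitutions are bijections on sequences supported in $\{0,\dots,N\}$. Let $Y=v_0=\sum_ju_j$.

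We have $x=(1-\lambda)v+\lambda u$ and $2\langle u,v\rangle=\|u\|^2+Y^2$. Hence
$$2\langle Mx,x\rangle=(1+\lambda)\|u\|^2+(1-\lambda)Y^2.$$
Summation by parts and $(I-S)x=(I-\lambda S)u$ give
$$\langle q,x\rangle=x_0-\sum_{j\ge1}h_j(u_{j-1}-\lambda u_j)=(1-\lambda)Y-\sum_{j\ge0}(h_{j+1}-\lambda h_j)u_j.$$
The ratio in (4) is therefore
$$\frac{2\|u\|\,\big|(1-\lambda)Y-\sum_j(h_{j+1}-\lambda h_j)u_j\big|}{(1+\lambda)\|u\|^2+(1-\lambda)Y^2}. \tag{8}$$
Appending $n$ entries equal to $t/n$ changes $Y$ by $t$ and changes $u$ by $|t|/\sqrt n$ in norm. So the pairs $(u,Y)$ are dense in $\ell^2\times\mathbb R$. Optimizing the direction of $u$ gives
$$\Gamma=\sup_{X>0,\,Y\ge0}\frac{2X((1-\lambda)Y+\Delta X)}{(1+\lambda)X^2+(1-\lambda)Y^2}.$$
Let $G$ be the positive root of $(1+\lambda)G^2-2\Delta G-(1-\lambda)=0$. Then $G$ times the denominator, minus the numerator, equals $(1-\lambda)(X-GY)^2/G$. Hence $\Gamma=G$.

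(b) Now $\Delta^2=(\mu-\lambda)^2/(1-\mu^2)$ and $\Delta^2+1-\lambda^2=(1-\lambda\mu)^2/(1-\mu^2)$. Thus
$$\Gamma=\frac{|\mu-\lambda|+1-\lambda\mu}{(1+\lambda)\sqrt{1-\mu^2}}.$$
The numerator is $(1+\lambda)(1-\mu)$ if $\mu\le\lambda$, and $(1-\lambda)(1+\mu)$ otherwise.

(c) For $n=1$, use (a) with $\lambda=0$ and $\Delta^2=\ell$. In general, $M=I-S^n$ acts as $I-S$ on each residue class modulo $n$, and $\langle q,x\rangle=x_\ell$ is coordinate $i$ of one class. Restricting (4) to that class gives the lower bound. For the upper bound, apply (5) for $n=1$ to that class. The other classes contribute nonnegatively to $\mathcal E_\gamma$, by the same inequality. ∎

**Proof of Theorem 3.** The argument adapts the Hilbert-space proof of the Julia–Carathéodory theorem (Sarason, 1994). Note that $1\le\gamma_*<\infty$, because $\|p(S)\|\le1$ and $M\ne0$.

Let $v_\rho=(\rho^j)_{j\ge0}$, so that $Mv_\rho=(1-p(\rho))v_\rho$. Write $\mathcal E_\gamma(\cdot,\cdot)$ for the symmetric bilinear form of $\mathcal E_\gamma$. For finitely supported $x$, as $\rho\uparrow1$,
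$$\mathcal E_\gamma(v_\rho)=\frac{1-(1-\gamma+\gamma p(\rho))^2}{1-\rho^2}\to\gamma\bar n,$$
$$\mathcal E_\gamma(x,v_\rho)\to\gamma\sum_j(Mx)_j=\gamma\langle w,x\rangle,\qquad\langle q,v_\rho\rangle\to1.$$

The form $\mathcal E_{\gamma_*}$ is nonnegative, so Cauchy–Schwarz gives $\gamma_*^2\langle w,x\rangle^2\le\gamma_*\bar n\,\mathcal E_{\gamma_*}(x)$. By density, this is (5) for $q=w/\bar n$ with $G^2=1/(\gamma_*\bar n)$. That $q$ corresponds to $h^*$.

Conversely, suppose $\Gamma(p,h)<\infty$ and take $\gamma$ from (5). Then $\mathcal E_\gamma\ge0$, so $\gamma\le\gamma_*$. Testing (5) on $v_\rho$ gives $\Gamma^2\ge1/(\gamma\bar n)\ge1/(\gamma_*\bar n)$.

If equality holds, then $\gamma=\gamma_*$, and the nonnegative form $\mathcal E_{\gamma_*}-\gamma_*\bar n\langle q,\cdot\rangle^2$ tends to zero on $v_\rho$. By Cauchy–Schwarz, its pairing of $v_\rho$ with any finitely supported $x$ also tends to zero. Thus $\langle w,x\rangle=\bar n\langle q,x\rangle$ for all such $x$, and $h=h^*$. ∎

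**Proof of Theorem 4.** Let $\Phi$ be the claimed expression. We use $1/N_a\le1-\mu\le2/N_a$ and the corresponding bounds for $\lambda$. Put
$$\chi_j=(1-\lambda)-(\mu-\lambda)\mu^j=(1-\mu)\mu^j+(1-\lambda)(1-\mu^j).$$
Then $(1-\mu)\mu^j\le\chi_j\le(1-\mu)(1+(1-\lambda)j)$.

*Upper bound.* If $N_a\le\tau$, Theorem 2(b) gives $\Gamma_\tau\le\Phi$. Otherwise, use the identity
$$\frac{1-\mu}{1-\mu X}=\Big(\frac{1-\lambda}{1-X}-\frac{\mu-\lambda}{1-\mu X}\Big)\frac{1-X}{1-\lambda X}.$$
It gives $q(P)e=\sum_j\chi_jP^jd$, which converges by Lemma 2. Split the sum into blocks of length $L=4\tau+1$, and apply the last claim of Lemma 3 to $P^{iL}d$ in block $i$. Since $\|P^{iL}d\|\le2^{1-i}\sqrt\epsilon$,
$$\|\bar A-A\|\le(1-\mu)\sqrt{L\epsilon}\sum_{i\ge0}2^{1-i}\big(1+(1-\lambda)(i+1)L\big)=4(1-\mu)\sqrt{L\epsilon}\,\big(1+2(1-\lambda)L\big).$$
This is $\mathcal O(\Phi\sqrt\epsilon)$.

*Lower bound.* Use the register with $N=\tau$, and put $n=\lceil U/4\rceil$. Then $2n\le\tau+1$, and $\mu^j\ge1-j(1-\mu)\ge\frac12$ for $j<n$. The expression inside the absolute value in (8) is $\sum_j\chi_ju_j$.

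If $U\le4N_c$, take $u_j=\mathbf 1\{j<n\}$. Since $n\le N_c+1$, we have $(1-\lambda)n\le2$, so the denominator of (8) is at most $4n$. The ratio is at least
$$\frac{\sqrt n(1-\mu)}4\ge\frac{\sqrt U}{8N_a}\ge\frac\Phi{40}.$$

If $U>4N_c$, then $\mu-\lambda=\frac2{N_c+1}-\frac2{N_a+1}\ge\frac1{2N_c}$. Take $u=-1$ on $[0,n)$, $u=1$ on $[n,2n)$, and $u=0$ elsewhere. Then $Y=0$ and
$$\sum_j\chi_ju_j=(\mu-\lambda)(1-\mu)\Big(\sum_{j<n}\mu^j\Big)^2\ge\frac{n^2}{8N_aN_c}.$$
The ratio is at least $n^{3/2}/(8\sqrt2N_aN_c)\ge\Phi/114$. ∎

**Proof of Theorem 5.** Theorem 2(b) bounds the bias by $\sqrt{N_a\epsilon}$. Since $\|q\|_2^2=1/N_a$ and $\|e\|\le\sqrt\epsilon+2R$, Lemma 3 bounds it by $(\sqrt\epsilon+2R)/\sqrt{N_a}$. The product of these bounds is the first claim.

For the converse, let $n=\lceil R/\sqrt{\bar\epsilon}\rceil$, $B=R/3$ and $\sigma=n^{-3/2}$. In the register with $N=2n$ and $\bar a=0$, put
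$$x_j=\min\{j,2n-j\}\quad(0\le j\le2n),\qquad e=B\sin(\sigma[x]),\qquad d=(I-P)e.$$
The function $e$ has mean zero. We have $\|x\|^2=(2n^3+n)/3\le n^3$, so $\sigma x_j\le1$ and $\prod_i\cos(\sigma x_i)\ge1-\sigma^2\|x\|^2/2\ge\frac12$. Independence of the actions gives
$$\hat e_j:=\mathbb E[a_{t-j}e(z_t)]=B\tan(\sigma x_j)\prod_i\cos(\sigma x_i).$$
Since $\tan'\ge1$, we get $\hat e_j\ge B\sigma x_j/2$, and $|\hat e_j-\hat e_{j+1}|\ge B\sigma/2$ for $j<2n$. These differences are the coefficients $\mathbb E[a_{t-j}d(z_t)]$. Bessel's inequality therefore gives $\|d\|^2\ge nB^2\sigma^2/2$. Since sine is 1-Lipschitz,
$$\langle d,e\rangle=\tfrac12\mathbb E\big(e(z_1)-e(z_0)\big)^2\le nB^2\sigma^2.$$

The segment in Lemma 4 thus has $\epsilon\le2nB^2\sigma^2=2B^2/n^2\le\bar\epsilon$. Pointwise, $|e^*|\le2|d|\le4B$, so $|e-e^*|\le5B\le2R$. Hence the segment has the required form, with $f_0$ its midpoint and $\psi=(e-e^*)/(2R)$.

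Take $\mu=1-1/(2n)$. Then $q_j\ge1/(4n)$ for $j\le n$. Pairing the bias with the unit vector $a_t$ gives
$$\|\bar A-A\|\ge\sum_jq_j\hat e_j\ge\frac{B\sigma}{8n}\sum_{j\le n}j\ge\frac B{16\sqrt n}.$$
Squaring and using $n\le2R/\sqrt{\bar\epsilon}$ completes the proof. ∎

## Appendix D. CMDP Analysis

**Proof of Theorem 6.** Apart from the critic term, this is the argument of Agarwal et al. (2021) and Ding et al. (2020).

For any function $u$, the vector $\xi=\mathbb E_\nu[u\nabla\log\pi_{\theta_k}]$ satisfies $\xi^\top F_k^\dagger\xi\le\|u\|^2$, because the left side is the squared norm of a projection of $u$. Hence
$$\operatorname{avg}|v_k^\top(\omega_k^*-\omega_k)|\le\kappa\Gamma\sqrt{\bar\epsilon}.$$
This is the only use of $\Gamma$, so $\Gamma_\tau$ suffices under the mixing bound.

Smoothness gives $D_k-D_{k+1}\ge\alpha v_k^\top\hat\omega_k-\alpha^2G_2\|\hat\omega_k\|^2/2$, and $D_K\ge0$. Invariance of $\nu^*$ gives $\mathbb E_{\nu^*}A_g=\mathbb E_{\nu^*}g-J_g(\theta_k)$. Combining these facts with Assumptions 3 and 4 and $\mathbb E_{\nu^*}c\ge0$,
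$$\operatorname{avg}\big(J_r^*-J_r(\theta_k)-y_kJ_c(\theta_k)\big)\le\sqrt{\epsilon_{\rm bias}}+\kappa\Gamma\sqrt{\bar\epsilon}+G_1\epsilon_s+\frac{D_0}{\alpha K}+\frac{\alpha G_2V}2.$$
For $y\in[0,\Lambda]$, telescope $(y_{k+1}-y)^2\le(y_k-y-\beta\hat\eta_k)^2$ to get
$$\operatorname{avg}\,(y_k-y)J_c(\theta_k)\le\frac{\Lambda^2}{2\beta K}+\frac{\beta V}2+\Lambda\epsilon_s.$$
Adding the two bounds gives
$$\operatorname{avg}\big(J_r^*-J_r(\theta_k)-yJ_c(\theta_k)\big)\le\mathcal B. \tag{9}$$

Taking $y=0$ bounds the gap. Suppose the violation $t=\operatorname{avg}(-J_c(\theta_k))$ is positive. Mix the averaged stationary law of the iterates with that of the Slater policy, giving the latter weight $t/(t+\delta_s)$. The mixture is invariant and feasible, so $J_r^*\ge\operatorname{avg}J_r(\theta_k)-t/\delta_s$. Now (9) with $y=2/\delta_s$ gives $t\le\delta_s\mathcal B$. ∎

**Proof of Theorem 7.** Put $\rho=G\sqrt{\bar\epsilon}\le\frac12$. By (4), there is a finitely supported $x$, suitably scaled and signed, with
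$$\langle Mx,x\rangle/\|Mx\|=\sqrt{\bar\epsilon},\qquad\langle q,x\rangle<-\rho.$$
Use a register that contains its support, with
$$r=\tfrac12+\rho a,\qquad c=\rho a,\qquad\pi_\theta(a\mid s)\propto\exp(\theta a).$$
Then $\bar a=\tanh\theta$ and the score is $a-\bar a$. Both action values equal $\rho a$ up to a constant. The advantages are multiples of the score, so $\epsilon_{\rm bias}=0$. Always playing $+1$ is optimal and strictly feasible, and always playing $-1$ is worst.

Let $x^*$ be the projection of $x$ onto $Mx$. For both signals, let $\mathcal F$ be the segment between $\rho a+[x]$ and $\rho a+[x^*]$. By (7), changing $\theta$ multiplies all the relevant covariances by the same factor. Lemma 4 therefore shows that $\rho a+[x]$ is a fixed point for every $\theta$, with $\epsilon=(1-\bar a^2)\bar\epsilon$. It is unique: adding (2) for two fixed points with difference $[v]$ gives $\langle Mv,v\rangle\le0$, so $v=0$. By Lemma 1 and (7),
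$$\omega_k=(1+y_k)\big(\rho+\langle q,x\rangle\big).$$

(a) This is at most a fixed negative number. The martingale strong law gives $\frac1K\sum_{k<K}(\hat\omega_k-\omega_k)\to0$ almost surely. Thus $\theta_k\to-\infty$, so $J_r\to\frac12-\rho$ and $J_c\to-\rho$.

(b) Let $q'$ correspond to $h'$. By (4), $|\langle q',x\rangle|\le\Gamma(p,h')\sqrt{\bar\epsilon}<\rho$. The direction is now at least a fixed positive number, so $\theta_k\to+\infty$.

(c) Shrink $x$ until $\langle q,x\rangle=-\rho$, which only decreases $\epsilon$. Then $\omega_k=0$ and $J_c(0)=0$, so the exact iteration stays at $\theta=y=0$. There $v_k=F_k=1$ and the gap is $\rho$. Letting $K\to\infty$ in Theorem 6 and then $G\uparrow\Gamma$ proves the last assertion. ∎

## Appendix E. Limitations and Future Work

**Sampling.** The constants describe critic fixed points. Sampling enters Theorem 6 through $\epsilon_s$ and $V$, and no new rate in $T$ is claimed. Longer horizons can increase $V$, and we have not optimized bias and variance jointly.

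**Worst-Case Instances.** The upper bounds apply to the neural critic through (3). The lower bounds choose the critic's feature adversarially, so a particular activation and input map may do better.

**Reversibility.** The harm from lookahead requires irreversibility, at least for state-value TD(0). On a reversible state chain, $W=(I-P_{\mathcal S}^2)^{1/2}$ commutes with $P_{\mathcal S}$. Every nonincreasing filter then has bias at most $\|Wq(P_{\mathcal S})e\|\le\|We\|\le\sqrt\epsilon$. The sharp constant for nearly reversible chains remains open.
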